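# BOX CONFIDENCE BOUNDS FOR ADAPTIVELY CHOSEN CONTRASTS IN SUB-GAUSSIAN NOISE: THE SHARP EXPONENT FOR m SNAPSHOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear model with sub-Gaussian noise, least squares estimates $k$ fixed linear contrasts simultaneously to within $O(\sqrt{\log k})$ standard errors. We determine what is possible when each contrast may depend on the earlier answers. The data are $m$ independent snapshots of a full rank model with $p$ parameters. The noise in a snapshot is a sub-Gaussian vector of unknown law, whose entries may be correlated. We prove that the smallest achievable error is $\min(k,p)^{1/(4m)}$ standard errors, up to factors polylogarithmic in $k$ and in the inverse outage probability. The upper bound comes from an efficient procedure. The lower bound holds for every procedure, already for Gaussian noise of unknown covariance. For noise with independent entries the upper bound extends to general bounded mixing matrices, and we prove the matching lower bound for one snapshot of a square system. Finally, we exhibit a convex parameter set and a norm for which one snapshot with dependent sub-Gaussian noise is polynomially worse than one with white Gaussian noise, without any adaptivity.

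**Index Terms**— Estimation; least squares; non Gaussian; finite sample; confidence bounds; adaptive data analysis

## 1. INTRODUCTION

A least squares estimate is usually used through linear contrasts, such as a coordinate, the gain of a beam or a predicted response. Krikheli and Leshem [1] asked how many samples place all coordinates in a box of half-width $r$, with outage probability $\varepsilon$, when the noise is only known to be sub-Gaussian. For contrasts fixed in advance, order $r^{-2}\log(k/\varepsilon)$ samples suffice, just as in Gaussian noise.¹ In practice the contrasts are often not fixed. A beam is steered, or a model is refined, according to the estimates already obtained. Least squares then overfits, and the classical protection [2, 3] widens the box by a factor as large as $\sqrt p$.

This difficulty is the subject of adaptive data analysis. Most of that literature concerns averages of bounded functions over a large sample; see [4, 5] for procedures, [6, 7] for lower bounds and [8, 9] for recent progress. The work closest to ours treats jointly Gaussian statistics. Russo and Zou [10] achieved an error of $k^{1/4}$ standard errors by perturbing the answers. Wang, Lei and Fienberg [11] showed that this is optimal among procedures that add noise to the observed value of each statistic. A receiver has more than these values, because it holds the individual snapshots.

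We show that the number $m$ of snapshots determines the exponent, which is exactly $1/(4m)$. A second snapshot lowers $k^{1/4}$ to $k^{1/8}$, and a third lowers it to $k^{1/12}$. No fixed number of snapshots removes the polynomial loss. To our knowledge neither bound was known for $m\ge2$. The loss is absent in Gaussian noise of known covariance, so it is a price for not knowing the noise law.

Several ingredients have precedents. Our procedure checks answers against held-out data as in [4], and selects its actions by the exponential mechanism [12]. It repairs a working estimate after each failed check, as in [13] and, most closely, [8]. The sharp exponent comes from chaining $m$ such estimates and from a concentration inequality that charges only for the repairs actually made. Our lower bound uses the correlation between answers and noise, as in [6, 11], and gains one dimension per round, as in the attack of Hardt and Woodruff on linear sketches [14]. Its main new step is a noise model under which every procedure, however nonlinear, acts as a weighted average of the snapshots plus a uniformly oriented perturbation.

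Section 2 sets up the problem, and Section 3 states and proves the main theorem. Section 4 treats independent noise entries with fixed or random mixing matrices. Section 5 treats convex parameter sets, and Section 6 concludes.

¹ The dependence $\sqrt{\log(1/\varepsilon)}$ stated in [1] for a fixed matrix cannot hold, since a Gaussian mean already requires $\log(1/\varepsilon)$. We use no result of [1].

## 2. PROBLEM FORMULATION

We observe $m$ snapshots

$$X_t=A\theta_0+V_t,\qquad t=1,\dots,m, \tag{1}$$

where $A\in\mathbb R^{n\times p}$ is the mixing matrix. The total number of samples is $N=mn$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Our assumptions are the following.

**A1:** $A$ is known and has rank $p$.

**A2:** $V_1,\dots,V_m$ are independent.

**A3:** Each $V_t$ is $R$-sub-Gaussian for a known $R$. That is, $E e^{\langle u,V_t\rangle}\le e^{R^2|u|^2/2}$ for all $u$.

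Assumption A3 covers the independent entries of [1]. It also covers spatially coloured interference. The least squares estimate of $h^T\theta_0$ has a sub-Gaussian error with parameter

$$\operatorname{se}(h)=R\sqrt{h^T(mA^TA)^{-1}h},$$

which we call the standard error.

**Definition 2.1.** A *user* is a rule that chooses each contrast $h_i$ from the earlier answers $a_1,\dots,a_{i-1}$. A *procedure* computes $a_i$ from the data and $h_1,\dots,h_i$. Both may be randomized. A procedure has *multiplier* $\kappa$ at level $\varepsilon$ if

$$P\left(\exists\, i\le k:\ |a_i-h_i^T\theta_0|>\kappa\operatorname{se}(h_i)\right)\le\varepsilon \tag{2}$$

for every $\theta_0$, every noise law satisfying A2–A3 and every user. The infimum of the achievable multipliers is denoted by $\kappa^*$.

As in [4–7, 11], the guarantee covers users whose rule is tailored to $\theta_0$ and to the noise law. The user sees the data only through the answers.

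The value of $\kappa^*$ does not depend on $A$ or $R$. To see this, let $U=A(A^TA)^{-1/2}$ and $\theta=(A^TA)^{1/2}\theta_0/R$. Then

$$y_t=U^TX_t/R=\theta+v_t, \tag{3}$$

where the $v_t$ are independent and 1-sub-Gaussian. A unit contrast of $\theta$ has standard error $1/\sqrt m$. Conversely, $X_t=RUy_t$ turns any instance of (3) into an instance of (1).

## 3. MAIN RESULT

**Theorem 3.1.** (Main theorem) *Assume A1–A3 and $0<\varepsilon\le1/2$. Let $q=\min\{k,p\}$ and $L=\min\{m,\,1+\lfloor\log q\rfloor\}$. Then*

$$\frac{q^{1/(4m)}}{200\sqrt L}\ \le\ \kappa^*\ \le\ 75\,L^{3/2}\,q^{1/(4m)}\sqrt{\log\frac{14kL}{\varepsilon}}. \tag{4}$$

*The lower bound holds even if the procedure knows that $V_1,\dots,V_m$ are i.i.d. centered Gaussian vectors with an unknown covariance $\Sigma\preceq R^2I$.*

### 3.1. Discussion

For fixed $m$ the two sides of (4) differ by a factor $O(\sqrt{\log(k/\varepsilon)})$. If $A^TA=\mu nI$, the number of samples that is necessary and sufficient to answer $k$ unit contrasts to within $r$ is

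$$N\sim\frac{R^2}{\mu r^2}\,\min\{k,p\}^{1/(2m)},$$

up to logarithmic factors. For $k=p$ and fixed $\varepsilon$, a multiplier polylogarithmic in $p$ is achievable if and only if $m=\Omega(\log p/\log\log p)$.

Uncertainty about the noise law is what causes the loss. If the noise is known to be $\mathcal N(0,R^2I)$, Gaussian randomization as in [15] splits the sample mean into any number of independent snapshots without changing the standard error. The power of $q$ then disappears. Suppose instead that $\Sigma$ is only known to lie between $(1-\gamma)R^2I$ and $R^2I$. The lower bound in (4) then survives with an extra factor $\sqrt\gamma$, because a procedure facing $\Sigma\preceq\gamma R^2I$ can add the white part itself.

The user in the lower bound submits its contrasts in only $m+1$ rounds. This is the least possible number, since with $m$ rounds one can spend a snapshot on each round and obtain the multiplier $\sqrt{2m\log(2k/\varepsilon)}$.

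### 3.2. Concentration result for adaptive experiments

Consider an experiment on a vector $v\in\mathbb R^p$ with a bounded number of steps. Each step is of one of two types.

* A *choice* draws $a$ from a finite set with probability proportional to $\exp(\beta_a+\langle g_a,v\rangle)$. Its cost is $|g_a|^2$, for the element $a$ that was drawn.
* A *measurement* draws a number from $\mathcal N(\beta+\langle g,v\rangle,1)$. Its cost is $|g|^2$.

The type of each step, its coefficients and the decision to end are determined by the earlier outcomes. We write $\omega$ for the record of all outcomes and $\Lambda(\omega)$ for the total cost.

**Lemma 3.2.** *Let $v$ be 1-sub-Gaussian, and let $u=u(\omega)\in\mathbb R^p$ be any function of the record. Then*

$$E\exp\left(\langle u,v\rangle-|u|^2-\Lambda\right)\le1 .$$

*In particular, with probability at least $1-e^{-\ell}$,*

$$\langle u,v\rangle\le|u|^2+\Lambda+\ell. \tag{5}$$

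*Proof.* Let $f_x(\omega)$ be the density of the record when $v=x$, with respect to the product of counting and Lebesgue measures. Fix $\omega$. The function $\phi(x)=\log f_x(\omega)+\langle u,x\rangle$ is smooth and concave. Let $x_*$ maximize $\phi(x)-|x|^2/2$. Then $\nabla\phi(x_*)=x_*$, so $\phi(v)\le\phi(x_*)+\langle x_*,v-x_*\rangle$. The sub-Gaussian property gives $E_ve^{\phi(v)}\le e^{\phi(x_*)-|x_*|^2/2}$. Since $\langle u,x_*\rangle-|u|^2\le|x_*|^2/4$, we get

$$E_v\left[f_v(\omega)e^{\langle u,v\rangle-|u|^2}\right]\le f_{x_*}(\omega)\,e^{-|x_*|^2/4}. \tag{6}$$

Define a second experiment by replacing each $\beta_a$ with $\beta_a-|g_a|^2$, and let $\tilde f_x$ be its density. Let $G\sim\mathcal N(0,2I)$, so that $Ee^{\langle g,G\rangle}=e^{|g|^2}$. By Jensen's inequality,

$$E\log\sum_a e^{\beta_a-|g_a|^2+\langle g_a,x+G\rangle}\le\log\sum_a e^{\beta_a+\langle g_a,x\rangle}.$$

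Hence a choice with outcome $a$ contributes to $E\log\tilde f_{x+G}(\omega)$ at least its contribution to $\log f_x(\omega)$ minus $|g_a|^2$. For a measurement the two contributions differ by $\frac12E\langle g,G\rangle^2=|g|^2$. Summing over the steps,

$$E\log\tilde f_{x+G}(\omega)\ge\log f_x(\omega)-\Lambda .$$

A Gaussian shift and another use of Jensen's inequality give

$$E\tilde f_G(\omega)=E\left[\tilde f_{x_*+G}(\omega)\,e^{-\langle x_*,G\rangle/2-|x_*|^2/4}\right]\ge f_{x_*}(\omega)\,e^{-\Lambda-|x_*|^2/4}.$$

Together with (6), this yields $E_v[f_v(\omega)e^{\langle u,v\rangle-|u|^2-\Lambda}]\le E\tilde f_G(\omega)$. The right side integrates to one over $\omega$. Inequality (5) follows from Markov's inequality. □

Options that are offered but not drawn cost nothing. A procedure may therefore check its data very often, provided that it rarely acts on a check.

### 3.3. Proof of the upper bound

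We first treat (3) with exactly $L$ snapshots and unit contrasts. Put

$$\ell=\log\frac{14kL}{\varepsilon},\qquad \eta=8\sqrt\ell\,q^{1/(4L)},\qquad \tau=\frac\eta\ell,\qquad \delta=\frac{8}{\eta^2\tau^2}=\frac{q^{-1/L}}{512}.$$

**The procedure.** Keep vectors $c_0,\dots,c_L$. Initially $c_0=y_1$, and $c_j=y_j$ for $j\ge1$. Write $\Delta_j=c_{j+1}-c_j$ for $0\le j<L$. On receiving a contrast $h$, do the following.

1. If $h$ is outside the span of the earlier contrasts, let $e$ be its normalized component orthogonal to that span. Add $\tau\xi e$ to $c_0$, where $\xi\sim\mathcal N(0,1)$ is fresh.
2. Give the action *stop* the score $2\eta$. For $0\le j<L$, give the *move* $(j,\pm)$ the score $\pm\langle h,\Delta_j\rangle$. Draw one action with probability proportional to $\exp(\text{score}/\tau)$.
3. If the move $(j,\pm)$ is drawn, add $\pm\eta h$ to $c_j$ and return to step 2. If *stop* is drawn, answer $\langle h,c_0\rangle$.

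If the total number of moves reaches $3q$, the run is aborted and all remaining answers are zero. There are thus at most $4k$ draws, and the running time is polynomial. The vector $c_L=y_L$ never changes.

**Costs.** Let $T_j$ be the number of moves of $c_j$, so $T_L=0$. Let the record consist of the actions and of the numbers $\langle e,v_1\rangle/\tau+\xi$ from step 1. Given $\theta$ and the user's randomness, the record determines the contrasts, the moves, and the projection of $c_0$ on the span of the contrasts so far. In particular it determines the answers.

Fix $1\le j\le L$, and condition also on all the noise vectors other than $v_j$. The run is then an experiment on $v_j$ in the sense of Section 3.2. The coefficient $g_a$ is $\pm h/\tau$ for moves of $c_{j-1}$ and $c_j$, and is zero for the other actions. Step 1 costs $\tau^{-2}$ if $j=1$ and nothing otherwise, and it occurs at most $q$ times. The total cost therefore satisfies

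$$\Lambda_j\le\left(T_{j-1}+T_j+q\,\mathbf 1_{\{j=1\}}\right)/\tau^2. \tag{7}$$

For $1\le j<L$, let $u_j$ be the total change of $\Delta_j$ during the run. This is a function of the record.

**The good event.** We require the following.

(a) Every action drawn has a score within $\eta$ of the largest score on offer.

(b) Every $\xi$ in step 1 satisfies $\xi^2\le2\ell$.

(c) For $1\le j<L$, inequality (5) holds for the pairs $(u,v)=(u_j/4,\,v_j)$ and $(-u_j/4,\,v_{j+1})$.

(d) For every contrast $h_i$ of the run, (5) holds for the pairs $(\pm\eta h_i,\,v_L)$.

An action violating (a) has probability at most $e^{-\eta/\tau}=e^{-\ell}$. So the total failure probability is at most $(8kL+2k+2L+2k)e^{-\ell}\le\varepsilon$. We assume (a)–(d) from now on.

**Counting the moves.** Suppose that $c_j$ is moved with score $\gamma$. By (a), we have $\gamma\ge\eta$ and $|\langle h,\Delta_i\rangle|\le\gamma+\eta\le2\gamma$ for all $i$. The move lowers $|\Delta_j|^2$ by $2\eta\gamma-\eta^2\ge\eta\gamma$. If $j\ge1$, it raises $|\Delta_{j-1}|^2$ by at most $4\eta\gamma+\eta^2\le5\eta\gamma$.

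Let $S_j$ be the sum of $\gamma/\eta$ over the moves of $c_j$. Then $S_j\ge T_j$, $S_L=0$, and each $S_j$ is either zero or at least one. Put $S'_0=S_0+q$, and $S'_j=S_j$ for $j\ge1$.

For $1\le j<L$, the vector $\Delta_j$ starts at $v_{j+1}-v_j$. Comparing its initial and final squared norms and using (c),

$$\eta^2(S_j-5S_{j+1})\le2\langle u_j,v_j\rangle-2\langle u_j,v_{j+1}\rangle-|u_j|^2\le8(\Lambda_j+\Lambda_{j+1})+16\ell .$$

By (7) and $16\ell\le\eta^2/4$, this gives

$$S_j\le5S_{j+1}+\delta\left(S'_{j-1}+2S_j+S_{j+1}\right)+\tfrac14. \tag{8}$$

We claim that

$$S_j\le2\delta S'_{j-1},\qquad 1\le j\le L. \tag{9}$$

This is clear for $j=L$, and whenever $S_j=0$. Suppose that it holds for $j+1$ and that $S_j\ge1$. Then (8) gives $(\frac34-12\delta-2\delta^2)S_j\le\delta S'_{j-1}$. Since $\delta\le1/512$, (9) follows by downward induction.

The vector $\Delta_0$ starts at zero and stays in the span of the contrasts. Each use of step 1 therefore raises $|\Delta_0|^2$ by $\tau^2\xi^2\le2\eta^2/\ell\le\eta^2$. As $|\Delta_0|^2\ge0$, we obtain

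$$S_0\le q+5S_1\le q+10\delta(S_0+q).$$

Hence $S_0\le2q$, and (9) gives $S'_j\le3q(2\delta)^j$ for all $j$. The total number of moves is below $3q$, so the run is not aborted.

**Accuracy.** By (7),

$$\Lambda_L\le\frac{3q(2\delta)^{L-1}}{\tau^2}=\frac3{16}\,q(2\delta)^L\eta^2\le\frac{\eta^2}2 .$$

Now (d) gives $|\langle h_i,v_L\rangle|\le\eta+(\Lambda_L+\ell)/\eta\le2\eta$. When *stop* is drawn, (a) gives $|\langle h_i,\Delta_j\rangle|\le3\eta$ for all $j$. Therefore

$$|a_i-\langle h_i,\theta\rangle|\le(3L+2)\eta\le40L\sqrt\ell\,q^{1/(4L)}. \tag{10}$$

For general $m$, average the snapshots in $L$ disjoint groups of size $\lfloor m/L\rfloor$. Each average has $\sqrt{2L/m}$-sub-Gaussian noise. After rescaling, (10) gives the multiplier $40\sqrt2\,L^{3/2}\sqrt\ell\,q^{1/(4L)}$. Either $L=m$ or $q^{1/(4L)}\le e^{1/4}$. Since $40\sqrt2\,e^{1/4}<75$, the upper bound follows. □

### 3.4. Proof of the lower bound

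The idea is that each round of accurate answers exposes one linear combination of the $m$ noise vectors. The user hides the exposed directions inside the next round, which forces the procedure to rely on a new combination. After $m$ rounds none is left.

We may take $A=I$ and $R^2=m+1$, so that a unit contrast has standard error at most $\sqrt2$. Write the data as $y_t=\theta+v_t$, and let bars denote averages over $t$. Suppose that a procedure has multiplier $\kappa$ at level $1/2$ for all the Gaussian laws in the theorem. Call an answer *accurate* if it is within $\kappa$ standard errors.

**Step 1: a flat prior.** Draw $\theta\sim\mathcal N(0,T^2I)$ independently of the noise and of all auxiliary randomness. Compare this with the *ideal law*, under which $\bar y\sim\mathcal N(0,T^2I)$ is independent of these variables and $\theta=\bar y-\bar v$. Conditionally on the other variables, the two laws of $\theta$ are Gaussians whose means differ by $\bar v$. Their total variation distance tends to zero as $T\to\infty$. Hence, under the ideal law, all answers are accurate with probability at least $1/2-o(1)$. We work under this law.

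For one fixed contrast and white noise, the error is $\mathcal N(0,\operatorname{se}^2)$ plus an independent variable. It follows that $\kappa\ge1/2$. This proves the lower bound when $m>L$, because then $q^{1/(4m)}\le e^{1/4}$. It remains to prove $\kappa\ge q^{1/(4m)}/(200\sqrt m)$.

**Step 2: the noise and the user.** Set

$$K=2\kappa\sqrt m\ge1,\qquad D=\lceil900K^4\rceil,\qquad k_j=16000\,m^3D^{m-j}\quad(0\le j\le m),$$

and let $d=\sum_jk_j\le2k_0$. We assume $q\ge4mk_0$ and derive a contradiction.

Divide the first $(m+1)d\le p$ coordinates into groups $0,\dots,m$ of size $d$. A superscript $(j)$ denotes restriction to group $j$. Let $Z$ be a $d\times m$ standard Gaussian matrix, and let $O_0,\dots,O_m$ be independent Haar orthogonal $d\times d$ matrices. The noise of snapshot $t$ in group $j$ is column $t$ of $O_jZ$. The other coordinates are noiseless. Given the $O_j$, the noise vectors are i.i.d. Gaussian with covariance at most $(m+1)I$.

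Partition the rows of $Z$ into fixed sets $I_0,\dots,I_m$ with $|I_j|=k_j$. Let $F_j$ be the submatrix of $Z$ with rows $I_j$.

Before round $j=0,\dots,m$, the user holds unit vectors $x_0,\dots,x_{j-1}\in\mathbb R^d$, with $x_i$ supported on $I_i$. Let $E_j$ be the matrix whose columns are these vectors, followed by the coordinate vectors of $I_j$. Its $j+k_j$ columns are orthonormal. The user takes an independent Haar orthogonal matrix $Q_j$ of size $j+k_j$ and asks, within group $j$, for the columns of

$$H_j=O_jE_jQ_j^T .$$

From the vector $a$ of answers it computes

$$e=Q_j^T\left(a-H_j^T\theta^{(j)}\right).$$

Let $e'$ consist of the last $k_j$ entries of $e$. The user sets $x_j=e'/|e'|$, placed on $I_j$, or takes any unit vector on $I_j$ if $e'=0$.

For fixed $\theta$ and fixed rotations, this is a user in the sense of Definition 2.1. It asks at most $4k_0\le k$ contrasts. Let $M_j$ be the $j\times m$ matrix with rows $x_i^TZ$, $i<j$, and put

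$$B=E_j^TZ=\begin{pmatrix}M_j\\F_j\end{pmatrix}.$$

**Step 3: reduction to weighted averages.** Let $\Pi=I-\mathbf 1\mathbf 1^T/m$. The data in group $j$ are $\bar y^{(j)}\mathbf 1^T+O_jZ\Pi$. Let $\mathcal F_j$ be generated by $Z$, all the data, the procedure's randomness and $(O_i,Q_i)_{i<j}$. The earlier rounds, and hence $E_j$ and $B$, are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the matrix $O_j$ is uniform subject to the value of $O_jZ\Pi$, and $Q_j$ is an independent Haar matrix.

Let $W$ be the column space of $B\Pi$. Let $\Gamma$ be any orthogonal matrix that fixes $W$ pointwise, and put

$$\tilde\Gamma=E_j\Gamma E_j^T+I-E_jE_j^T .$$

Then $\tilde\Gamma$ is orthogonal, $\tilde\Gamma Z\Pi=Z\Pi$ and $\tilde\Gamma E_j=E_j\Gamma$. The substitution $(O_j,Q_j)\mapsto(O_j\tilde\Gamma,\,Q_j\Gamma)$ therefore preserves the conditional law, the data and $H_j$. Consequently it preserves the answers.

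Since $\theta^{(j)}=\bar y^{(j)}-O_jZ\mathbf 1/m$, we have

$$e-B\mathbf 1/m=Q_j^T\left(a-H_j^T\bar y^{(j)}\right).$$

The substitution multiplies this vector by $\Gamma^T$, so its conditional law is invariant under every such $\Gamma$. Splitting it along $W$ and $W^\perp$ gives

$$e=Bw+\zeta,\qquad \mathbf 1^Tw=1,\qquad \zeta\in W^\perp, \tag{11}$$

where, given $\mathcal F_j$ and $|\zeta|$, the direction of $\zeta$ is uniform in $W^\perp$. Note that $|w|\ge1/\sqrt m$.

**Step 4: two likely events.** Let $P_j$ be the orthogonal projection on the span of the columns of $B$ and of $\binom{0}{F_j}$. It is $\mathcal F_j$-measurable and has rank at most $2m$. Since $\dim W^\perp\ge k_j/2$, the conditional mean of $|P_j\zeta|^2$ is at most $4m|\zeta|^2/k_j$. Also, $E\|F_j^TF_j-k_jI\|_{\rm Frob}^2\le2m^2k_j$. By Markov's inequality, each of the bounds

$$|P_j\zeta|\le\frac{9m}{\sqrt{k_j}}\,|\zeta|,\qquad\quad \|F_j^TF_j-k_jI\|\le\frac{k_j}{20} \tag{12}$$

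fails with probability at most $1/(20m)$. Both hold in all rounds with probability at least $0.8$. For large $T$ there is therefore an outcome on which they hold and all answers are accurate. We fix such an outcome.

**Step 5: each round uses up one dimension.** Accuracy in round $j$ gives

$$|e|\le2\kappa\sqrt{k_j}\le K\sqrt{k_j}\,|w| .$$

By (12), $|\langle Bw,\zeta\rangle|\le\frac12|Bw||\zeta|$, so $|e|^2\ge\frac12(|Bw|^2+|\zeta|^2)$. Writing $\hat w=w/|w|$, we obtain

$$|M_j\hat w|\le2K\sqrt{k_j},\qquad\quad|\zeta|\le2K\sqrt{k_j}\,|w|. \tag{13}$$

We prove by induction on $j\le m$ that

$$|M_j^Tx|\ge20K\sqrt{k_j}\,|x|\quad\text{for all }x\in\mathbb R^j. \tag{14}$$

For $j=0$ there is nothing to prove. Assume (14) for some $j<m$, and let $\zeta'$ consist of the last $k_j$ entries of $\zeta$. By (12), (13) and $\sqrt{k_j}\ge400mK$,

$$|F_j^T\zeta'|\le\|F_j\|\,|P_j\zeta|\le20mK\sqrt{k_j}\,|w|\le k_j|w|/20 .$$

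Since $e'=F_jw+\zeta'$, it follows that $F_j^Te'=k_j|w|\,b$ for a vector $b$ with $|b-\hat w|\le0.1$. In particular $e'\neq0$. The new row of $M_{j+1}$ is $\lambda b^T$, where

$$\lambda=k_j|w|/|e'|\ge\sqrt{k_j}/K .$$

By (13) and (14), the projection of $\hat w$ on the row space of $M_j$ has norm at most $0.1$. The projection of $b$ thus has norm at most $0.2$, while $|b|\ge0.9$. For $z=M_j^Tx$ and real $t$,

$$|z+t\lambda b|^2\ge|z|^2-0.4\,|z||t|\lambda+0.81\,t^2\lambda^2\ge0.6\left(|z|^2+t^2\lambda^2\right)\ge0.6\,\frac{k_j}{K^2}\left(|x|^2+t^2\right).$$

Since $0.6\,k_j/K^2\ge540K^2k_{j+1}$, this proves (14) for $j+1$.

The matrix $M_m$ is square, so in the last round (14) gives $|M_m\hat w|\ge20K\sqrt{k_m}$. This contradicts (13). Therefore

$$q<4mk_0\le64000\,m^4\,(901K^4)^m .$$

As $(64000\,m^4)^{1/(4m)}\le16$ and $901^{1/4}<5.5$, we get $q^{1/(4m)}\le88K=176\,\kappa\sqrt m$. This completes the proof of Theorem 3.1. □

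## 4. FIXED AND RANDOM MIXING MATRIX EXTENSION

We return to the model of [1]. Here $X=A\theta_0+V$ with $A\in\mathbb R^{N\times p}$, and $V$ has independent $R$-sub-Gaussian entries. The oversampling ratio now takes the role of $m$. Let $\bar\kappa$ denote the right side of (4).

**Corollary 4.1.** *Suppose that the entries of $A$ are bounded by $\alpha$ and that $A^TA\succeq\mu NI$. Let $m$ be a power of two, and let*

$$N\ge\max\left\{\frac{750\,m\,p\alpha^2}{\mu},\ \frac{2R^2\bar\kappa^2}{\mu r^2}\right\}.$$

*Then some procedure answers $k$ adaptively chosen unit contrasts to within $r$, with probability at least $1-\varepsilon$.*

*If $A$ is random and independent of $V$, with independent rows $\mathbf a_n$ satisfying $E\,\mathbf a_n\mathbf a_n^T=I$ and entries bounded by $\alpha$, the same holds with $\mu=1/2$ and outage probability $\varepsilon+pe^{-N/(8p\alpha^2)}$.*

*Proof.* We use the following result of Marcus, Spielman and Srivastava [16, Corollary 1.5]. If $\sum_nu_nu_n^T=I$ and $|u_n|^2\le\beta$ for all $n$, the indices can be split into two sets, each with $\|\sum u_nu_n^T\|\le(2^{-1/2}+\sqrt\beta)^2$. For $\beta\le1/4$, each of the two sums is then at least $\frac12(1-4\sqrt\beta)I$.

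The rows satisfy $\mathbf a_n^T(A^TA)^{-1}\mathbf a_n\le\beta_0:=1/(750m)$. Split them recursively $\log_2m$ times, whitening each part before splitting it. As long as every part at depth $i$ has Gram matrix at least $2^{-i-1}A^TA$, we may use $\beta=2^{i+1}\beta_0$ at that depth. This condition persists, because

$$\sum_{i<\log_2m}4\sqrt{2^{i+1}\beta_0}\le\frac{4\sqrt{m\beta_0}}{1-2^{-1/2}}\le\frac12 .$$

We obtain $m$ blocks whose Gram matrices are at least $\mu N I/(2m)$. Their least squares errors are independent and $R\sqrt{2m/(\mu N)}$-sub-Gaussian. Theorem 3.1, applied to these $m$ estimates, proves the first claim.

For random $A$, the matrix Chernoff inequality [17] gives $P(\lambda_{\min}(A^TA)\le N/2)\le pe^{-N/(8p\alpha^2)}$. Conditioning on $A$ proves the second claim. □

Without oversampling, the polynomial loss occurs even for independent entries.

**Proposition 4.2.** *Let $m=1$, let $A$ be square and invertible, and let $\varepsilon\le1/4$. A procedure that satisfies (2) for all white Gaussian noises of variance at most $R^2$ has $\kappa\ge c\,q^{1/4}$, where $c>0$ is absolute.*

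*Proof.* We use (3) and the ideal law of Section 3.4. Since $\kappa\ge1/2$, we may assume that $d=q-1$ is large. We use only the first $d$ coordinates. The user asks for all of them, and we let $\zeta$ be the vector of answers minus $y$.

If the noise variance is one, let $G$ be the noise. If it is zero, let the user draw $G\sim\mathcal N(0,I_d)$. In both cases the user can compute $\zeta+G$ from the answers and $\theta$. It then asks for $h=(\zeta+G)/|\zeta+G|$.

The joint law of $y$, $G$ and all the answers is the same in the two cases, and $G$ is independent of $\zeta$. So with probability at least $1/2-o(1)$, the answers are accurate both for $\theta=y$ and for $\theta=y-G$. On this event $|\zeta|\le\kappa\sqrt d$, $|\zeta+G|\le\kappa\sqrt d$ and $\langle h,G\rangle\le2\kappa$. With probability at least $0.9$ we also have $|G|^2\ge d/2$ and $\langle\zeta,G\rangle\ge-2|\zeta|$. Hence

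$$d/2-2\kappa\sqrt d\le\langle\zeta+G,G\rangle\le2\kappa^2\sqrt d,$$

which proves the claim. □

## 5. CONVEX PARAMETER SET EXTENSION

On convex parameter sets, Gaussian minimax rates are known to carry over to sub-Gaussian noise for one linear functional [18] and for Euclidean loss [19]. Up to logarithms they also carry over for the spectratopic sets and norms of [20]. We show that this fails in general. No user is involved here. The constraint itself makes the relevant contrast depend on the data.

Identify $\mathbb R^p$, $p=d^2+d$, with $\mathbb R^{d\times d}\times\mathbb R^d$. Use the norm $\|(Y,z)\|_\diamond=\max\{\|Y\|/\sqrt d,\ |z|\}$ and the compact convex set

$$\Theta=\left\{(d^{3/4}M,\ d^{1/4}z):\ M\succeq zz^T,\ \operatorname{tr}M\le1\right\}.$$

**Theorem 5.1.** *Let $d\ge12$ and $R=7$, and observe one snapshot $X=\theta+V$ with $\theta\in\Theta$.*

1. *If $V\sim\mathcal N(0,R^2I)$, some estimator has $\|\hat\theta-\theta\|_\diamond\le Cd^{1/8}$ with probability at least $0.9$ for every $\theta\in\Theta$, where $C$ is absolute.*
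2. *For every estimator there are $\theta\in\Theta$ and an $R$-sub-Gaussian vector $V$ such that $\|\hat\theta-\theta\|_\diamond\ge d^{1/4}/2$ with probability at least $1/2$.*

*The two errors thus differ by a factor of order at least $p^{1/16}$.*

*Proof.* Write $X=(X',X'')$, $V=(V',V'')$ and $\delta=d^{-1/4}$.

For the first claim, let $\hat M$ be the symmetric part of $d^{-3/4}X'$, and put $\lambda=3R\delta$. With probability at least $1-e^{-d/2}$ we have $\|V'\|\le3R\sqrt d$, and hence $\|\hat M-M\|\le\lambda$. Let $P$ be the spectral projection of $\hat M$ on the eigenvalues above $2\lambda$. Weyl's inequality and $\operatorname{tr}M\le1$ give $\operatorname{rank}P\le1/\lambda$.

Every unit vector $u$ with $Pu=0$ satisfies $\langle u,z\rangle^2\le u^TMu\le3\lambda$. Therefore

$$|PX''-d^{1/4}z|^2\le3\lambda\sqrt d+|PV''|^2 .$$

Since $V''$ is independent of $X'$, the last term has conditional mean at most $R^2/\lambda$. Both $\lambda\sqrt d$ and $1/\lambda$ are $O(d^{1/4})$. By Markov's inequality, $\hat\theta=(X',PX'')$ has the stated accuracy.

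For the second claim, take $\theta=(d^{3/4}xx^T,\ d^{1/4}sx)$ with $|x|=1$ and $s=\pm1$. Let $w$ be uniform on the unit sphere of $x^\perp$. Put $\nu=\delta^2/(d-1)$, and define

$$X'=d^{3/4}\,\frac{(x+\delta w)(x+\delta w)^T-\nu I}{1-\nu},\qquad X''=d^{1/4}s\,(x-w/\delta).$$

Then $EX=\theta$, and $X$ is a $6\sqrt d$-Lipschitz function of $w$ in the Euclidean norm. On a unit sphere of dimension $d-2$, a centered 1-Lipschitz function is $(d-3)^{-1/2}$-sub-Gaussian [21]. Hence $V=X-\theta$ is 7-sub-Gaussian.

Now let $x$ and $s$ be uniform and independent. The pair

$$e=\frac{x+\delta w}{\sqrt{1+\delta^2}},\qquad f=\frac{s(\delta x-w)}{\sqrt{1+\delta^2}}$$

is a uniform orthonormal pair that is independent of $s$, and it determines $X$. On the other hand, $sx=(se+\delta f)/\sqrt{1+\delta^2}$. Given $(e,f)$, the second component of $\theta$ therefore takes two equally likely values at distance at least $\sqrt2\,d^{1/4}$. Any estimate is at distance at least $d^{1/4}/2$ from one of them. Averaging over $(x,s)$ proves the claim. □

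## 6. CONCLUSION

With $m$ independent snapshots of sub-Gaussian vector noise, the best confidence box for $k$ adaptively chosen contrasts has a half-width of $\min(k,p)^{1/(4m)}$ standard errors, up to logarithmic factors. For fixed contrasts, replacing Gaussian noise by unknown sub-Gaussian noise costs only a constant. For adaptive contrasts, and for some convex constraints, it costs a power of the dimension.

Two questions are not settled here. Our lower bound for $m\ge2$ and Theorem 5.1 both use dependence within a snapshot, and we do not know the corresponding exponents for independent entries. We also do not know the exact logarithmic factor in (4).
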